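\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb R}
\def\cG{\mathcal G}
\def\cRz{\mathcal R_{\textup{z}}}
\def\fN{\mathfrak N}
\def\fR{\mathfrak R}
\def\srelu{\sigma_{\textsc{r}}}
\def\fm{f_{\textup{m}}}

\title{The Benefits of Depth by Deleting the First Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Telgarsky showed that $2^k$ evenly spaced points with alternating labels are classified perfectly
  by $k$ iterations of a three-node ReLU network, while a shallow network errs on a constant fraction
  of them unless it is exponentially wide.
  This note proves the full theorem without describing the function computed by either network.
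  The lower bound is a single induction on the error itself: cut the data into a few runs on which
  the first layer is affine, and delete that layer.
  The upper bound is a parity check.
\end{abstract}

\section{Overview}

A \emph{neural network} with nonlinearity $\sigma:\R\to\R$ consists of nodes arranged in layers.
Each node applies $\sigma$ to an affine function of the input $x\in\R$ and of the nodes in earlier layers,
and one node supplies the output.
Write $\fN(\sigma;m,l)$ for the functions computed with at most $l$ layers of at most $m$ nodes.
(The networks constructed below connect only consecutive layers, so the results also hold under that stricter convention.)
The main example of a nonlinearity is the ReLU, $\srelu(z):=\max\{0,z\}$.

A function $f$ predicts the label $\tilde f(x):=\mathbf 1[f(x)\geq 1/2]$.
Its \emph{classification error} $\cRz(f)$ on $n$ labeled points $(x_i,y_i)$ is the fraction of them with $\tilde f(x_i)\neq y_i$.

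\begin{theorem}
  \label{thm:simple}
  Suppose the positive integers $k,l,m$ satisfy $m\leq 2^{(k-3)/l-1}$.
  For some set of $2^k$ points in $[0,1]$ with labels in $\{0,1\}$,
  \[
    \min_{f\in\fN(\srelu;2,2k)}\cRz(f)=0
    \qquad\textup{and}\qquad
    \min_{g\in\fN(\srelu;m,l)}\cRz(g)\geq\frac38 .
  \]
\end{theorem}

With three layers, for instance, any error below $3/8$ needs width greater than $2^{k/3-2}$.

This is Theorem 1.1 of \citet{tel15}, with $3/8$ in place of $1/6$.
The contribution here is a simpler proof of it and of its refinement, Theorem~\ref{thm:refined}.
Section~\ref{sec:analysis} gives the proof, which uses no outside results.
Section~\ref{sec:related} compares it with earlier proofs and credits its ingredients.

\subsection{Refined bounds}

The refinement needs three more definitions from \citet{tel15}.
The \emph{$n$-ap} ($n$-alternating-point problem) has points $x_i:=i/n$ and labels $y_i:=i\bmod 2$,
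for $0\leq i<n$.\footnote{The original prints $x_i=i2^{-n}$ with $1\leq i\leq n$, but its upper bound
is proved for the spacing $2^{-k}=1/n$ used here.
The lower bound below depends only on the order of the points, so it holds for either spacing.
Both bounds hold for either range of indices.}
The \emph{recurrent} class $\fR(\sigma;m,l;k)$ consists of the $k$-fold compositions $g^k$ with $g\in\fN(\sigma;m,l)$,
and is contained in $\fN(\sigma;m,lk)$.
Finally, $\sigma$ is \emph{$t$-sawtooth} if $\R$ splits into $t$ intervals on each of which $\sigma$ is affine.
Continuity is not required.

\begin{theorem}
  \label{thm:refined}
  Let $k,l,m$ be positive integers, let $\sigma$ be $t$-sawtooth, and put $n:=2^k$.
  On the $n$-ap,
  \[
    \min_{f\in\fR(\srelu;2,2;k)}\cRz(f)=0
    \qquad\textup{and}\qquad
    \min_{g\in\fN(\sigma;m,l)}\cRz(g)\geq\frac{n-2(tm)^l}{2n}.
  \]
  In particular, the second minimum is at least $(n-4(tm)^l)/(3n)$,
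  the bound of \citet[Theorem 1.2]{tel15}.
\end{theorem}

\section{Analysis}
\label{sec:analysis}

Both bounds pass from an alternating problem to smaller ones:
the lower bound by cutting, and the upper bound by folding.

\subsection{Lower bound}

Fix $m$ and a $t$-sawtooth $\sigma$.
Let $\cG_l$ consist of all affine functions of $x$ and of the nodes of a network with at most $l$ layers of at most $m$ nodes.
Thus $\cG_l\supseteq\fN(\sigma;m,l)$, and $\cG_0$ consists of the affine functions of $x$.

A \emph{run} is a set of consecutive points of the $n$-ap.
The \emph{advantage} $A(g,X)$ of $g$ on a run $X$ is the number of points of $X$ that $\tilde g$ gets right,
minus the number it gets wrong.

\begin{lemma}
  \label{lem:lower}
  Put $q:=1+m(t-1)$. Then $A(g,X)\leq 2q^l$ for every $g\in\cG_l$ and every run $X$.
\end{lemma}

\begin{proof}
  Induct on $l$.
  If $l=0$, then $g$ is monotone, so $X$ splits into at most two runs on which $\tilde g$ is constant.
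  Along each of them $\tilde g$ is alternately right and wrong, so each contributes at most $1$.

  Let $l\geq1$. A first-layer node computes $\sigma(ax+b)$.
  Since $ax+b$ is monotone, it moves to a new interval of $\sigma$ at most $t-1$ times as $x$ steps through $X$.
  Cut $X$ at every step where this happens for some first-layer node, leaving at most $q$ runs.
  On each such run $Y$, every first-layer node equals an affine function of $x$.
  Substituting these functions for the nodes deletes the first layer,
  so $g$ agrees on $Y$ with a member of $\cG_{l-1}$.
  Hence $A(g,X)=\sum_Y A(g,Y)\leq q\cdot 2q^{l-1}$.
\end{proof}

\subsection{Upper bound}

The network to be iterated is Telgarsky's \emph{mirror map}
\[
  \fm(x):=\srelu\big(2\srelu(x)-4\srelu(x-1/2)\big),
\]
which lies in $\fN(\srelu;2,2)$.
It equals $2x$ on $[0,1/2]$ and $2-2x$ on $[1/2,1]$, so it maps $[0,1]$ to itself.

\begin{lemma}
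  \label{lem:upper}
  For every integer $0\leq i\leq 2^k$, we have $\fm^k(i/2^k)=i\bmod 2$.
\end{lemma}

\begin{proof}
  For $j\geq1$, the map $\fm$ sends a fraction $p/2^j\in[0,1]$ to $p/2^{j-1}$ or to $(2^j-p)/2^{j-1}$.
  This halves the denominator and keeps the parity of the numerator.
  So $\fm^k(i/2^k)$ is an integer in $[0,1]$ with the parity of $i$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:simple} and~\ref{thm:refined}}

Use the $n$-ap with $n=2^k$ for both theorems.
By Lemma~\ref{lem:upper}, the function $\fm^k\in\fR(\srelu;2,2;k)\subseteq\fN(\srelu;2,2k)$ makes no errors.

For $g\in\fN(\sigma;m,l)$, the advantage on all $n$ points is $n-2n\cRz(g)$.
By Lemma~\ref{lem:lower} this is at most $2q^l\leq2(tm)^l$, so $\cRz(g)\geq(n-2(tm)^l)/(2n)$.
The last claim of Theorem~\ref{thm:refined} follows from
$\cRz(g)\geq\frac23\cRz(g)\geq(n-2(tm)^l)/(3n)$.
In Theorem~\ref{thm:simple} we have $t=2$ and $(2m)^l\leq n/8$, so $\cRz(g)\geq3/8$.
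\qed

\section{Related work}
\label{sec:related}

The separation, the alternating problem and the use of $\fm$ are due to \citet{tel15}.
That proof has four lemmas.
They bound the number of affine pieces of a sum and of a composition,
deduce a bound for networks,
convert pieces into crossings of $1/2$ and crossings into errors,
and establish a formula for $\fm^k$ on all of $[0,1]$.
\citet{tel16} extends the same plan to semi-algebraic gates.
That paper already uses the fact that a constant prediction misses about half of an alternating sequence,
so the improved constant above is not a new idea.
\citet{ag21} give a deliberately elementary separation, also by counting regions,
but it concerns the exact classification of polygons in the plane.

The shortest earlier route that I know replaces the rules for sums and compositions by one partition of the input space,
refined layer by layer \citep{raghu17,serra18}.
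On a line this gives the same factor $q$ per layer; see also \citet{yun19} and \citet{qi26}.
That route still proves a structure theorem for networks, and then passes from pieces to crossings and from crossings to errors.
Unrolling Lemma~\ref{lem:lower} would recover the same partition, restricted to the data,
so the underlying reason for the bound is unchanged.
The saving comes from the choice of induction hypothesis.
Advantage adds over runs, and the bound on it does not depend on the length of the run.
The induction therefore yields the error directly, with no count of the network's pieces or crossings,
and the only nodes it examines have the form $\sigma(ax+b)$.
Moreover, the cuts fall between data points.
Jumps of $\sigma$ and open or closed endpoints, which complicate the counts in \citet{tel15,tel16}, need no separate treatment.

Restricting the inputs until a layer disappears, while the target keeps its form,
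is the strategy of the parity lower bounds of \citet{fss84} and \citet{hastad86}.
For ReLU networks, \citet{mb17} use random restrictions of Boolean inputs,
and \citet{safran26} collapses the first layer inductively to bound the width needed to compute a maximum.
Lemma~\ref{lem:lower} applies this strategy on the line, with runs in the role of subcubes.
As for the upper bound, \citet{tel15} remarks, after deriving the formula for $\fm^k$,
that $\fm$ folds the $n$-ap essentially onto the $(n/2)$-ap.
Lemma~\ref{lem:upper} makes that remark the whole proof.
It is also a case of the familiar action of the tent map on binary digits.

Finally, although the theorems do not need this, Lemma~\ref{lem:lower} is exact for all $t,m,l$.
Choose a $t$-sawtooth $\sigma$ equal to the fractional part $\{z\}$ on $[0,t)$.
Hermite's identity $\sum_{r=0}^{m-1}\lfloor z+r/m\rfloor=\lfloor mz\rfloor$ gives
\[
  \sum_{r=0}^{m-1}\sigma\Big(\frac{qx+r}{m}\Big)-\frac{m-1}{2}=\{qx\}
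  \qquad\textup{for }0\leq x<1,
\]
since all the arguments of $\sigma$ lie in $[0,t)$.
Composing $l$ copies gives a member of $\cG_l$ equal to $\{q^lx\}$ on $[0,1)$,
and this function labels every point of the $2q^l$-ap correctly.

\begin{thebibliography}{11}

\bibitem[Amrami and Goldberg(2021)]{ag21}
Asaf Amrami and Yoav Goldberg.
\newblock A simple geometric proof for the benefit of depth in ReLU networks.
\newblock arXiv:2101.07126, 2021.

\bibitem[Furst et~al.(1984)Furst, Saxe, and Sipser]{fss84}
Merrick Furst, James~B. Saxe, and Michael Sipser.
\newblock Parity, circuits, and the polynomial-time hierarchy.
\newblock \emph{Mathematical Systems Theory}, 17:13--27, 1984.

\bibitem[H{\aa}stad(1986)]{hastad86}
Johan H{\aa}stad.
\newblock \emph{Computational Limitations of Small Depth Circuits}.
\newblock PhD thesis, MIT, 1986.

\bibitem[Mukherjee and Basu(2017)]{mb17}
Anirbit Mukherjee and Amitabh Basu.
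\newblock Lower bounds over Boolean inputs for deep neural networks with ReLU gates.
\newblock arXiv:1711.03073, 2017.

\bibitem[Qi et~al.(2026)Qi, Wei, Yu, and Lecha]{qi26}
Xuan Qi, Yi~Wei, Fanqi Yu, and Manuel Lecha.
\newblock Expressivity saturation: Reduced affine region usage under increasing task complexity.
\newblock arXiv:2606.21687, 2026.

\bibitem[Raghu et~al.(2017)Raghu, Poole, Kleinberg, Ganguli, and Sohl-Dickstein]{raghu17}
Maithra Raghu, Ben Poole, Jon Kleinberg, Surya Ganguli, and Jascha Sohl-Dickstein.
\newblock On the expressive power of deep neural networks.
\newblock In \emph{ICML}, 2017.

\bibitem[Safran(2026)]{safran26}
Itay Safran.
\newblock A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory.
\newblock arXiv:2601.01417, 2026.

\bibitem[Serra et~al.(2018)Serra, Tjandraatmadja, and Ramalingam]{serra18}
Thiago Serra, Christian Tjandraatmadja, and Srikumar Ramalingam.
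\newblock Bounding and counting linear regions of deep neural networks.
\newblock In \emph{ICML}, 2018.

\bibitem[Telgarsky(2015)]{tel15}
Matus Telgarsky.
\newblock Representation benefits of deep feedforward networks.
\newblock arXiv:1509.08101, 2015.

\bibitem[Telgarsky(2016)]{tel16}
Matus Telgarsky.
\newblock Benefits of depth in neural networks.
\newblock In \emph{COLT}, PMLR 49:1517--1539, 2016.

\bibitem[Yun et~al.(2019)Yun, Sra, and Jadbabaie]{yun19}
Chulhee Yun, Suvrit Sra, and Ali Jadbabaie.
\newblock Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity.
\newblock In \emph{NeurIPS}, 2019. arXiv:1810.07770.

\end{thebibliography}

\end{document}
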